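# How Fast Optimal Transport Merging Errors Compound: A Budget–Round Law for Decentralized Prompt Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized prompt tuning with optimal transport (OT), each client repeatedly pools its neighbors' prompts and compresses them to $n$ barycenters. The existing analysis takes a bound on the compression error as given. We determine how this error grows in the worst case. We study merging alone, without local training, with prompt masses retained and each unregularized merge solved exactly.

Compare the error after $T$ rounds with the error of the best centralized summary with $k$ prompts, where $2\le k\le n$. For large $T$, the worst ratio is $\exp(\Theta(\gamma T+\log T))$. Here $\gamma=k/(p(p+k))$, and $p$ is the largest integer with $\binom{k+p-1}{p}\le n$. Thus no fixed budget prevents exponential growth. For $k\ge T^2$, the budget needed for polynomial growth is $k^{\Theta(T/\log T)}$. With one extra prompt in both budgets, the lower bound also holds on fixed networks with arbitrarily small mixing factor.

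If each barycenter is replaced by a randomly drawn member of its cell, the expected ratio is at most $4T$ on every network, even for $n=k$.

## 1 Introduction

Prompt tuning adapts a frozen model by learning a few vectors, so it suits networks in which communication is expensive. The prompts of different clients need not correspond by index. Nguyen, Ngo, Hoang and Thai (2026) therefore treat a prompt set as a measure. Their algorithm, D-FROST, pools the prompts in each neighborhood, transports them to $n$ representatives, and moves each representative to the barycenter of the mass it receives.

Their consensus and stationarity bounds depend on a number $\delta_n^2$ that bounds the merge error in every round. Approximation theory explains why one compression is accurate when $n$ is large. However, every merge after the first acts on the outputs of earlier merges. A barycenter can lie where no original prompt does, and later merges must spend part of their budget on it. This raises a basic question: if the prompts in the network have an accurate small summary, does repeated merging stay accurate, and how large must $n$ be?

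**Contributions.** We answer this question for the merge dynamics, with local training switched off. Items (i)–(iii) concern exact, unregularized merges that retain prompt masses.

- **(i)** We determine the worst-case amplification of the centralized error, up to constants in the exponent, for all budgets and numbers of rounds (Theorem 1). The lower bound also holds for the D-FROST solver itself when its regularization weights are small enough (Proposition 1).
- **(ii)** For many prompts and a nearly linear budget, we identify the base of the exponential. It is $2$ when degrees are unrestricted. It is $2-1/L$ for neighborhoods of size $L$ when $n\ge kT$ (Theorem 2).- **(iii)** We show that no bound on the mixing factor prevents the growth (Theorem 3).
- **(iv)** We show that sampling the representatives makes the expected error at most linear in $T$, with exactly $n$ weighted prompts per message (Theorem 4).

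## 2 Related Works

### 2.1 Prompt Aggregation and Repeated Clustering

Weng et al. (2024) aggregate unordered prompts at a server, and D-FROST does so within graph neighborhoods. Without regularization, the D-FROST merge is an $n$-means problem. Our question is therefore also a question about divide-and-conquer clustering.

Guha et al. (2003) showed that repeatedly clustering weighted centers over $T$ levels loses a factor of at most $2^{O(T)}$. Ailon, Jaiswal and Monteleoni (2009) gave a bound of this kind for $k$-means. Eyal, Keidar and Rom (2011) proved convergence to agreement for a gossip version. We know of no earlier lower bound showing that the exponential loss is real for exact centroid merges, and no earlier result on how it depends on the budget.

Other methods avoid this loss by changing what is stored or accessed. Coresets keep additional points (Har-Peled and Mazumdar 2004; Cohen-Addad et al. 2025, 2026). They preserve clustering costs, whereas we bound the Wasserstein distance to the pooled measure. Costa and Farokhnejad (2025) obtain additive loss per level for $k$-median by returning to the original data. Theorem 4 needs neither additional points nor the original data.

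### 2.2 Techniques

Our upper bound uses Maurey's empirical method (Pisier 1981). The rate $\gamma$ has the order of the squared entropy number of $\ell_1^{k-1}\to\ell_2^{k-1}$ at $n$ points, computed by Schütt (1984). We prove the estimates we need directly. The martingale in our lower bound is modeled on Walsh's (1978) diffusion on a star.

Giving the mass of a group to a random member is a standard sampling device (Deville and Tillé 1998; Ting 2018). We analyze it with a forward–backward martingale decomposition, an idea of Lyons and Zheng (1988) that Naor et al. (2006) used in metric geometry.

## 3 Preliminaries

### 3.1 Communication Networks

There are $M$ clients. Round $t$ uses a doubly stochastic matrix $W^{(t)}$, and these matrices are fixed in advance. The *mixing factor* of a symmetric matrix $W$ is $\|W-\frac1M\mathbf 1\mathbf 1^\top\|_2$.

In the *hypercube schedule*, the clients are the points $u\in\{0,1\}^T$. In round $t$, each client averages with the client that differs from it in coordinate $t$. Without compression, this schedule computes the network average exactly in $T=\log_2M$ rounds.

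### 3.2 Wasserstein Distance and Quantization

All measures are finitely supported probability measures on a Euclidean space. The quantity $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E|X-Y|^2$ over couplings of $\mu$ and $\nu$. Define

$$
\operatorname{cost}(\mu,C)=\int\operatorname{dist}(x,C)^2\,d\mu(x),\qquad 
\mathrm{OPT}_k(\mu)=\min_{|C|\le k}\operatorname{cost}(\mu,C).
$$

Then $W_2^2(\mu,\nu)\ge\operatorname{cost}(\mu,\operatorname{supp}\nu)$.

The cost of a partition of $\operatorname{supp}\mu$ is the mean squared distance from a point to the barycenter of its cell. The minimum over partitions into at most $n$ cells is $\mathrm{OPT}_n(\mu)$. A solver is *$a$-approximate* if it returns such a partition of cost at most $a\,\mathrm{OPT}_n(\mu)$. It is *exact* if $a=1$.

## 4 Fixed-Budget Wasserstein Merging

### 4.1 Setup and Algorithm

Client $u$ starts with a measure $\mu_u^{(0)}$ that has at most $n$ atoms.

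> **Algorithm 1: Round $t$ at client $u$**
>
> 1. **Pooling.** Form $\tilde\mu_u^{(t)}=\sum_vW^{(t)}_{uv}\mu_v^{(t-1)}$.
> 2. **Transport step.** Use the solver to partition its support into at most $n$ cells.
> 3. **Representative step.** Obtain $\mu_u^{(t)}$ by placing the whole mass of each cell at one point.
>    - The *barycenter merge* uses the barycenter of the cell.
>    - The *sampling merge* uses an atom of the cell, drawn with probability proportional to its mass.

Write $\delta_t^2$ for the partition cost in round $t$, averaged over the clients.

D-FROST differs from the barycenter merge in three ways. It resets all masses to be equal, it adds entropy and ridge penalties, and it uses alternating minimization. Our upper bounds require the masses to be retained, which takes $n$ scalars per message.

### 4.2 Error Amplification

Let $\nu_u^{(t)}=\sum_v(W^{(t)}\cdots W^{(1)})_{uv}\,\mu_v^{(0)}$ be the state that client $u$ would reach without compression. Let $\bar\mu^{(t)}=\frac1M\sum_u\mu_u^{(t)}$. The error and its benchmark are

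$$
\mathcal E_T=\frac1M\sum_uW_2^2\big(\mu_u^{(T)},\nu_u^{(T)}\big),\qquad 
\mathrm{Opt}_k=\mathrm{OPT}_k\big(\bar\mu^{(0)}\big).
$$

If each client compressed only once, at the end, the error would be at most $\mathrm{Opt}_k$ for every $k\le n$.

The *amplification* $A(k,n,T)$ is the supremum of $\mathcal E_T/\mathrm{Opt}_k$ for the exact barycenter merge. The supremum is over networks, dimensions, tie-breaking rules and initial states with $\mathrm{Opt}_k>0$. We write $A_L$ when each row of each matrix has at most $L$ nonzero entries.

## 5 Theoretical Analysis

The proofs are in Appendix A.

### 5.1 The Budget–Round Law

For $2\le k\le n$, define

$$
p=\max\Big\{j\ge1:\binom{k+j-1}{j}\le n\Big\},\qquad \gamma=\gamma(k,n)=\frac{k}{p(p+k)}.
$$

**Theorem 1 (Budget–Round Law).** *There is an absolute constant $c>0$ such that, for all $2\le k\le n$ and $T\ge1$,*

$$
c\max\Big\{\frac{T}{\log 2T},\ e^{c\gamma T}\Big\}\ \le\ A(k,n,T)\ \le\ 3T\,e^{168\gamma T}.
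$$

*The lower bound is attained on the hypercube schedule, with uniform masses and a unique optimal partition in every merge.*

Hence $\log A=\Theta(\gamma T+\log T)$ once $T$ exceeds an absolute constant. Three regimes show how slowly the budget helps.

| Budget | Order of $\gamma$ |
|---|---|
| $n=k$ | $1$ |
| $n=k^q$, with $q$ a fixed positive integer and $k$ large | $1/q$ |
| $n\ge4^k$ | $k^{-1}n^{-2/(k-1)}$ |

The amplification is polynomial in $T$ exactly when $\gamma=O(\log T/T)$. For $k\ge T^2$, the bounds $(k/j)^j\le\binom{k+j-1}{j}\le k^j$ show that the required budget is $k^{\Theta(T/\log T)}$.

The exponential example uses prompts in the unit ball of $\mathbb R^{k-1}$. Its centralized error is exponentially small, yet the network agrees on a summary whose error is at least an absolute constant. So the per-round error $\delta_t^2$ starts exponentially small and later reaches $\Omega(1/T)$. This already happens with two prompts on a line.

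**Proposition 1 (Other Solvers).** *The following hold with an absolute constant $c>0$.*

*(a) The lower bound of Theorem 1 holds for the D-FROST merge with any fixed number $S\ge1$ of alternating steps, started at the client's own prompts. The entropy and ridge weights must be sufficiently small in terms of $k,n,T,S$, and the cost scale is fixed.*

*(b) For the barycenter merge with any $a$-approximate solver, the worst ratio lies between $c\,e^{c\gamma T/(an)}$ and $3aT\,e^{168a\gamma T}$.*

These statements do not contradict the conditional bounds of Nguyen et al. They show that the merge error assumed there cannot be controlled, uniformly in time, by a multiple of the quantization error of the original prompts.

### 5.2 The Base of the Exponential and the Role of Mixing

**Theorem 2 (Exact Base).** *For $L\ge2$, $T\ge1$ and $2\le k\le n$,*

$$
A_L(k,n,T)\le20\Big(2-\frac1L+\frac{k}{Ln}\Big)^T .
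$$

*There are $c_0>0$ and $k_0$, depending only on $L$ and $T$, such that*

$$
A_L(k,n,T)\ge\Big(2-\frac1L\Big)^T-1\qquad\text{whenever } k\ge k_0\text{ and }k\le n\le c_0k\log k .
$$

For $kT\le n\le c_0k\log k$, the two bounds agree up to an absolute factor. Letting $L$ grow gives $2^T-1\le\sup_kA(k,k,T)\le20\cdot2^T$.

**Theorem 3 (Fast Mixing Does Not Help).** *Let $\rho\in(0,1)$, $2\le k\le n$ and $T\ge1$. There are a fixed symmetric doubly stochastic matrix with mixing factor at most $\rho$ and an initial state for which the exact barycenter merge with budget $n+1$ satisfies*

$$
\mathcal E_T\ \ge\ \frac c2\max\Big\{\frac{T}{\log2T},\ e^{c\gamma(k,n)T}\Big\}\,\mathrm{Opt}_{k+1}>0,
$$

*where $c$ is the constant of Theorem 1.*

This instance is highly imbalanced. Most clients hold one common prompt, and the error arises among rare prompts as they spread.

### 5.3 Sampling Removes the Exponential

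**Theorem 4 (Linear Accumulation and Consensus).** *Run the sampling merge with an $a$-approximate solver, on any network and in any dimension. For all $t,T\ge1$,*

$$
\mathbb E\,\delta_t^2\le a\,\mathrm{Opt}_n,\qquad \mathbb E\,\mathcal E_T\le4aT\,\mathrm{Opt}_n .
$$

*Suppose also that the matrix is fixed and symmetric with mixing factor $\rho<1$, and that all initial prompts have norm at most $D$. Then, for all $t\ge\tau\ge1$,*

$$
\mathbb E\inf_\mu\frac1M\sum_uW_2^2\big(\mu_u^{(t)},\mu\big)\le8a\tau\,\mathrm{Opt}_n+4D^2\sqrt M\,\rho^\tau .
$$

The last bound is uniform in $t$ and does not require $\rho$ to be small.

Different clients may use correlated draws. On the hypercube, a common deterministic exact solver and a shared seed for each round give exact consensus, with expected error at most $4\log_2M\cdot\mathrm{Opt}_n$. On the same schedule, the barycenter merge can have error $M^{\Omega(1)}\mathrm{Opt}_n$ for every $n\ge2$.

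## 6 Conclusion

In the worst case, repeated barycenter merging amplifies the centralized error exponentially, at a rate set by the metric entropy of a simplex. Exact solvers and fast mixing do not prevent this, and a larger fixed budget only lowers the rate. Sampling the representatives gives linear growth with the same budget.

Our results concern aggregation and give no stationarity guarantee under local training. The lower bounds use networks whose size is at least exponential in $T$. The best time-uniform accuracy on a fixed finite network remains open.

## References

- Ailon, N.; Jaiswal, R.; and Monteleoni, C. 2009. Streaming k-means approximation. *NeurIPS*.
- Cohen-Addad, V.; Wang, L.; Woodruff, D. P.; and Zhou, S. 2025. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229.
- Cohen-Addad, V.; Wang, L.; Woodruff, D. P.; and Zhou, S. 2026. Distributed algorithms for Euclidean clustering. arXiv:2603.08615.
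- Costa, M.; and Farokhnejad, E. 2025. Deterministic k-median clustering in near-optimal time. *ICALP*.
- Deville, J.-C.; and Tillé, Y. 1998. Unequal probability sampling without replacement through a splitting method. *Biometrika* 85.
- Eyal, I.; Keidar, I.; and Rom, R. 2011. Distributed data clustering in sensor networks. *Distributed Computing* 24.
- Guha, S.; Meyerson, A.; Mishra, N.; Motwani, R.; and O'Callaghan, L. 2003. Clustering data streams: theory and practice. *IEEE TKDE* 15.
- Har-Peled, S.; and Mazumdar, S. 2004. On coresets for k-means and k-median clustering. *STOC*.
- Lyons, T.; and Zheng, W. 1988. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- Naor, A.; Peres, Y.; Schramm, O.; and Sheffield, S. 2006. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* 134.
- Nguyen, Q. M.; Ngo, H. M.; Hoang, T. N.; and Thai, M. T. 2026. D-FROST: Decentralized federated prompt-tuning via optimal transport for non-IID and imbalanced data. arXiv:2609.01802.
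- Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Schütt, C. 1984. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* 40.
- Ting, D. 2018. Data sketches for disaggregated subset sum and frequent item estimation. *SIGMOD*.
- Walsh, J. B. 1978. A diffusion with a discontinuous local time. *Astérisque* 52–53.
- Weng, P.-Y.; Hoang, M.; Nguyen, L. M.; Thai, M. T.; Weng, T.-W.; and Hoang, T. N. 2024. Probabilistic federated prompt-tuning with non-IID and imbalanced data. *NeurIPS*.

## A Theoretical Analysis (More Details)

### A.1 Upper Bounds for the Barycenter Merge

**Step 1. Following one prompt.** Choose a client $U_0$ uniformly and draw $Y_0\sim\mu^{(0)}_{U_0}$. Given $U_{t-1}=v$, choose $U_t=u$ with probability $W^{(t)}_{uv}$. Let $Y_t$ be the representative of the cell of client $U_t$ that contains $Y_{t-1}$. Then $S_t=(U_t,Y_t)$ is a Markov chain.

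By induction, $U_t$ is uniform. Given $U_t=u$, the variables $Y_0$, $Y_{t-1}$ and $Y_t$ have laws $\nu_u^{(t)}$, $\tilde\mu_u^{(t)}$ and $\mu_u^{(t)}$. Put $\Delta_t=\sum_{s\le t}\delta_s^2$.

**Lemma 1.** *For the barycenter merge with an $a$-approximate solver,*

$$
Y_t=\mathbb E[Y_0\mid S_t],\qquad \mathcal E_t\le\mathbb E|Y_0-Y_t|^2=\Delta_t .
$$

*Moreover, $\delta_{t+1}^2\le a\,\mathbb E\operatorname{dist}(Y_t,G)^2$ for every set $G$ of at most $n$ points.*

*Proof.* The barycenter rule gives $\mathbb E[Y_{t-1}\mid S_t]=Y_t$. By the Markov property, conditioning also on $S_{t+1},S_{t+2},\dots$ changes nothing. So $(Y_t)$ is a reverse martingale. Its increments are orthogonal and have second moments $\delta_t^2$. Given $U_t=u$, the pair $(Y_0,Y_t)$ couples $\nu_u^{(t)}$ and $\mu_u^{(t)}$. Finally, $G$ is a feasible set of centers for every client in round $t+1$. ∎

**Step 2. A net whose error is proportional to the variance.**

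**Lemma 2.** *For any points $c_1,\dots,c_k$ there is a set $G$ of at most $n$ points with the following property. For every random variable $Z$ with values in $\{c_1,\dots,c_k\}$, some $G$-valued random variable $R$ satisfies*

$$
\mathbb ER=\mathbb EZ,\qquad \operatorname{Var}R\le\min\{1,84\gamma\}\operatorname{Var}Z .
$$

*Here $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$.*

*Proof.* There are at most $\binom{k+p-1}{p}\le n$ averages of $p$ of the points, with repetition allowed. The average of $p$ independent copies of $Z$ has variance $\operatorname{Var}Z/p$. If $p<6k$, then $1/p\le7\gamma$ and we are done.

Suppose $p\ge6k$. Put $K=k-1$, $Q=p^2/(16K)$ and $N=\lfloor p/4\rfloor+K$. Consider the points

$$
c_j+\sum_{i\ne j}\frac{m_i^2}{Q}(c_i-c_j),\qquad j\in[k],\quad m_i\in\mathbb Z_{\ge0},\quad\sum_{i\ne j}m_i\le N .
$$

Since $k\le2^K$ and $2N+K\le p$, their number is at most

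$$
k\binom{N+K}{K}\le\prod_{i=1}^K\frac{2(N+i)}{i}\le\binom{p+K}{K}\le n .
$$

Let $\pi_i$ be the probability that $Z$ assigns to $c_i$, and let $c_j$ be nearest to $\mathbb EZ$. For $i\ne j$, put $\ell_i=\lfloor\sqrt{Q\pi_i}\rfloor$. Choose $m_i\in\{\ell_i,\ell_i+1\}$ independently so that $\mathbb E\,m_i^2/Q=\pi_i$. Cauchy–Schwarz gives $\sum\ell_i\le\sqrt{KQ}=p/4$, so the resulting point $R$ belongs to our set. It has mean $\mathbb EZ$.

If $\ell_i=0$, the variance of $m_i^2/Q$ is at most $\pi_i/Q$. Otherwise it is at most $(2\ell_i+1)^2/(4Q^2)\le9\pi_i/(4Q)$. Also $\mathbb E|Z-c_j|^2=\operatorname{Var}Z+|\mathbb EZ-c_j|^2\le2\operatorname{Var}Z$. Therefore

$$
\operatorname{Var}R\le\frac{9}{2Q}\operatorname{Var}Z=\frac{72K}{p^2}\operatorname{Var}Z\le84\gamma\operatorname{Var}Z .
$$

Use whichever of the two sets gives the smaller factor. ∎

**Proof of the upper bounds in Theorem 1 and Proposition 1(b).** Let $C^*$ attain $\mathrm{Opt}_k$, and let $Z$ be the point of $C^*$ nearest to $Y_0$. By Lemma 1,

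$$
\mathbb E|Y_t-Z|^2\le\big(\sqrt{\Delta_t}+\sqrt{\mathrm{Opt}_k}\big)^2. \tag{1}
$$

Apply Lemma 2 to $C^*$ and to the conditional law of $Z$ given $S_t$. Since $Y_t-\mathbb E[Z\mid S_t]=\mathbb E[Y_0-Z\mid S_t]$, we obtain

$$
\mathbb E\operatorname{dist}(Y_t,G)^2\le\mathrm{Opt}_k+\min\{1,84\gamma\}\,\mathbb E\operatorname{Var}(Z\mid S_t).
$$

The last expectation is at most the left side of (1). Hence

$$
\Delta_{t+1}\le(1+168a\gamma)\Delta_t+3a\,\mathrm{Opt}_k .
$$

Iterating from $\Delta_0=0$ proves both bounds. ∎

In particular, $\mathcal E_T>0$ implies $\mathrm{Opt}_k>0$.

**Proof of the upper bound in Theorem 2.** A pooled measure has at most $Ln$ atoms. Use as centers the set $C^*$ and the $n-k$ atoms that contribute most to the cost of $C^*$. With $\theta=1-(n-k)/(Ln)\in[1/2,1]$, inequality (1) gives

$$
\Delta_{t+1}\le\Delta_t+\theta\big(\sqrt{\Delta_t}+\sqrt{\mathrm{Opt}_k}\big)^2\le\big(\sqrt{(1+\theta)\Delta_t}+\sqrt{\mathrm{Opt}_k}\big)^2 .
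$$

Thus $\Delta_T\le(\sqrt{1+\theta}-1)^{-2}(1+\theta)^T\mathrm{Opt}_k\le20(1+\theta)^T\mathrm{Opt}_k$. ∎

### A.2 The Lower Bound in Theorem 1

We construct a martingale of $n$ prompts that starts inside a simplex and approaches its $k$ vertices. Its steps are so small that exact merging retraces it backwards.

**Step 1. Exact merging reverses slow martingales.** Let $X=(X_1,\dots,X_n)$ be a martingale driven by $T$ fair bits. In one step it moves to $(X_i+\xi_i)_i$ or to $(X_i-\xi_i)_i$, where the vectors $\xi_i$ depend on the past. Call it *slow* if, before every step,

$$
h:=\min_{i\ne j}|X_i-X_j|>0\qquad\text{and}\qquad\max_i|\xi_i|\le h/6 .
$$

**Lemma 3.** *Let $X$ be slow. Give client $u\in\{0,1\}^T$ the uniform measure on the configuration reached by the bits $u_T,\dots,u_1$. After $t$ exact barycenter merges on the hypercube, the client holds the uniform measure on the configuration reached by $u_T,\dots,u_{t+1}$. Every optimal partition is unique.*

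*Proof.* By induction, a pool consists of the $2n$ points $X_i\pm\xi_i$ with equal masses, which we rescale to one. Call $i$ the label of these two points. Points with the same label are within $h/3$ of each other. Points with different labels are at least $2h/3$ apart. We show that the partition by labels is the only optimal one.

A cell with $b$ points costs $1/b$ times the sum of its squared pairwise distances. If it meets $q$ labels, it contains at least $b(q-1)/2$ pairs with different labels. It therefore costs at least $2(q-1)h^2/9$.

Take any other partition, and discard the cells that consist of exactly one complete pair. There remain $m\ge1$ labels in at most $m$ cells. Suppose that $m'$ of these labels are split between two cells. Counting incidences gives $\sum(q-1)\ge m'$. Each unsplit label lies in a cell with $q\ge2$, so also $\sum(q-1)\ge(m-m')/2$. Hence $\sum(q-1)\ge m/3$.

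The remaining cells thus cost at least $2mh^2/27$. Grouping their points by label costs at most $mh^2/18$, which is smaller. The barycenters of the pairs are the points $X_i$. ∎

**Step 2. Separated points with compatible routes to the vertices.** Let $K=k-1$ and $C^*=\{0,e_1,\dots,e_K\}\subset\mathbb R^K$.

**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. There are $\sigma\in(0,1]$ with $\sigma^2\ge c_1\gamma$, an integer $1\le r\le2/\sigma$, and maps $V_1,\dots,V_n:\{0,1\}^r\to C^*$ whose means $g_i$ satisfy:*

1. *$|g_i-g_j|\ge\sigma$ for $i\ne j$;*
2. *$\langle V_i(b)-V_j(b),\,g_i-g_j\rangle\ge0$ for all $i,j,b$;*
3. *every coordinate of $g_i$ is at most $1/2$, and the coordinates sum to at least $1/8$.*

*Proof.* The maximality of $p$ gives $n<\binom{k+p}{p+1}=\binom{k+p}{K}$. Put $y=k/(p+1)$.

*Case $y\ge2^{14}$.* Choose a power of two $J\in[4(p+1),8(p+1))$, and put $H=\lfloor K/J\rfloor\ge y/16$. A word in $[H]^J$ agrees in at least $J/2$ positions with at most $2^JH^{J/2}$ words. Greedy selection therefore gives at least

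$$
(H/4)^{J/2}\ge(y/64)^{2(p+1)}\ge(4y)^{p+1}>n
$$

words that pairwise differ in more than $J/2$ positions. Keep $n$ of them.

Index $JH$ of the basis vectors by $[J]\times[H]$. For a selected word $z$, define $V_z(b)=e_{(b,z_b)}$ for $b\in[J]$. Then $g_z=J^{-1}\sum_be_{(b,z_b)}$. Properties 1–3 hold with $\sigma^2=1/J\ge\gamma/16$, and $r=\log_2J\le2/\sigma$.

*Case $y<2^{14}$.* Choose powers of two $J\in[K,2K)$ and $q\in[5n^{1/K},10n^{1/K})$. The number of vectors $v\in\mathbb Z^K$ with $|v|^2\le K$ is at most $e^K(\sum_{j\in\mathbb Z}e^{-j^2})^K\le5^K$. So $\{q+1,\dots,2q\}^K$ contains $n$ vectors at pairwise distances greater than $\sqrt K$.

For such a vector $z$ and $b=(j,s)\in[J]\times[4q]$, let $V_z(b)=e_j$ if $j\le K$ and $s\le z_j$. Otherwise let $V_z(b)=0$. Then $g_z=z/(4qJ)$, which gives property 3. Property 2 holds because the $j$th coordinate of $V_z(j,s)$ is nondecreasing in $z_j$. Property 1 holds with $\sigma=1/(8q\sqrt K)$, and $r=\log_2(4qJ)\le2/\sigma$.

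Finally, $n^{1/K}\le e(k+p)/K$, so

$$
\sigma^2\ge\frac{K}{6400e^2(k+p)^2}.
$$

Since $k<2^{15}p$, this is at least an absolute constant times $\gamma$. ∎

**Step 3. The exponential term.** Choose a power of two $\alpha\in(\sigma/18,\sigma/9]$. For a bit string $\beta$ of length at most $r$, let $V_i(\beta)$ be the mean of $V_i$ over all completions of $\beta$. A state $(x,\beta)$ represents the configuration

$$
X_i=xg_i+(1-x)V_i(\beta).
$$

Start at $(1-\alpha,\emptyset)$, which represents $(g_i)_i$. Let $w(x)$ be the largest power of two not exceeding $x$. The transitions are as follows.

- If $|\beta|<r$, append a fair bit to $\beta$.
- If $|\beta|=r$, replace $x$ by $x\pm\alpha w(x)$ with equal probabilities. If the result is $1$, return to the starting state, which represents the same configuration.

The number $x$ remains an integer multiple of $\alpha w(x)$, so no step takes it above $1$. Both transitions are martingale steps for $X$.

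Properties 1 and 2 give $\langle X_i-X_j,g_i-g_j\rangle\ge x|g_i-g_j|^2$, and hence $|X_i-X_j|\ge x\sigma$. The simplex has diameter at most $\sqrt2$. Appending a bit thus moves $X_i$ by at most $\alpha/\sqrt2$, and this happens only at $x=1-\alpha$. Changing $x$ moves $X_i$ by at most $\sqrt2\alpha x$. In both cases the move is at most $\sqrt2\alpha x\le x\sigma/6$. So $X$ is slow.

Consider the potential

$$
\psi(x,\beta)=\sqrt x\,\exp\Big(\frac{\alpha(r-|\beta|)}{2r}\Big).
$$

It is at most $1$ at the starting state, so returning there from $x=1$ does not increase it. Appending a bit multiplies it by $e^{-\alpha/(2r)}\le e^{-\alpha^2/32}$, because $r\le2/(9\alpha)$. For a change of $x$, put $s=\alpha w(x)/x\ge\alpha/2$. The expected multiplier is at most

$$
\tfrac12\big(\sqrt{1+s}+\sqrt{1-s}\big)\le1-s^2/8\le e^{-\alpha^2/32}.
$$

After $T$ steps, therefore, $\mathbb E\sqrt x\le\vartheta:=e^{-\alpha^2T/32}$.

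If $|\beta|=r$, then $\operatorname{dist}(X_i,C^*)^2\le2x^2$. Otherwise $x=1-\alpha$, and the squared distance is at most $|X_i|^2\le1$. In both cases it is at most $2\sqrt x$. The instance of Lemma 3 thus has

$$
\mathrm{Opt}_k\le2\vartheta. \tag{2}
$$

Every client ends with the prompts $g_1,\dots,g_n$, while $\nu_u^{(T)}=\bar\mu^{(0)}$. Suppose $\vartheta\le1/192$. Markov's inequality gives $\mathbb P(x>1/32)\le1/32$ at the final step. The coordinate sum of $X_i$ is at most $1$, and its mean is at least $1/8$. It is at most $1/32$ when $x\le1/32$ and $V_i(\beta)=0$. Consequently,

$$
\mathbb P\big(x\le1/32,\ V_i(\beta)\ne0\big)\ge1/16 .
$$

On this event $|\beta|=r$, so $X_i$ has a coordinate of size at least $31/32$. By property 3, it is then at distance at least $15/32$ from every $g_j$. Hence

$$
\mathcal E_T\ge\operatorname{cost}\big(\bar\mu^{(0)},\{g_1,\dots,g_n\}\big)\ge1/73 . \tag{3}
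$$

Together, (2) and (3) give $A\ge1/(146\vartheta)$, and $\alpha^2\ge c_1\gamma/324$. If $\vartheta>1/192$, the claimed exponential bound follows from the next step after decreasing $c$.

**Step 4. The nearly linear term.** Put $\ell=\lceil\log_22T\rceil$ and $R=\max\{1,\lfloor\sqrt{T/(2\ell)}\rfloor\}$. Let $B$ be a simple random walk started at $0$ and stopped at $\pm R$. The martingale $X_i=(B/5,e_i)\in\mathbb R^{1+n}$ is slow, since $1/5<\sqrt2/6$.

If $R=1$, the walk stops after one step. Otherwise $T\ge2R^2\ell$. The expected stopping time from any position is at most $R^2$, so the walk survives $T$ steps with probability at most $2^{-\ell}\le1/(2T)$.

The two centers $(\pm R/5,0)$ give $\mathrm{Opt}_k\le2$. The final prompts are $(0,e_i)$, so $\mathcal E_T\ge R^2/50$. Thus $A\ge R^2/100=\Omega(T/\log2T)$. This completes the proof of Theorem 1. ∎

### A.3 Proof of Proposition 1

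**(a)** In Lemma 3, every pooled point is strictly closer to the client's prompt with the same label than to its other prompts. This remains true after the prompts move to the pair barycenters. So unregularized alternating minimization finds those barycenters in one step and stays there. All masses remain equal.

Because the assignments are strict, the D-FROST updates are continuous near these configurations as the two regularization weights tend to zero. There are finitely many updates, so the final error converges to the unregularized error.

**(b)** In Step 3, choose the power of two $\alpha$ in $\big(\sigma/(18\sqrt{an}),\,\sigma/(9\sqrt{an})\big]$. In the notation of Lemma 3, the partition by labels now costs at most $h^2/(18a)$. Every other partition has a cell with two labels and costs at least $2h^2/9$. Every $a$-approximate solver must therefore return the partition by labels, and (2) and (3) hold with the new $\alpha$.

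When $\vartheta>1/192$, a constant lower bound suffices. Let two clients hold $2n$ orthonormal prompts in total and average in every round. Any $n$-point output has error at least $1/2$, while $\mathrm{Opt}_k\le1$. ∎

### A.4 The Lower Bound in Theorem 2

Put $\theta=1-1/L$, $s_t=L^{T-t}(2L-1)^{t-1}$ and $N_t=s_1+\dots+s_t$. Then

$$
\theta N_{t-1}=s_t-s_1,\qquad \theta N_T=s_1\big((1+\theta)^T-1\big).
$$

Let $m=\lfloor\log_Lk\rfloor$, and take $k$ large enough that $m\ge2N_T$.

Embed words in $(\mathbb Z_L\cup\{*\})^m$ into $\mathbb R^{Lm}$ by sending a symbol $j$ to $e_j$ and a star to $\mathbf 1/L$. Distinct symbols have squared distance $2$. A symbol and a star have squared distance $\theta$.

The clients are the points $u\in\mathbb Z_L^T$, and round $t$ averages over coordinate $t$. A *label* consists of a word $z\in\mathbb Z_L^m$ and disjoint sets $I_1,\dots,I_T\subset[m]$ with $|I_t|=s_t$. Its word $z^t(u)$ has stars on $I_1\cup\dots\cup I_t$. It equals $z+u_j$ on $I_j$ for $j>t$, and it equals $z$ elsewhere. Averaging $z^{t-1}(u)$ over $u_t$ gives $z^t(u)$.

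Fix a word with $N\ge1$ stars. Call another word with $N$ stars *close* to it if they differ in fewer than $N$ of the unstarred positions of the first word. Words that are not close have squared distance at least $2\theta N$, because every newly starred position is matched by a newly unstarred one.

At most $(m+1)^{N-1}(L+1)^{2N}$ words are close to the given word. For a uniformly random label, $z^t(u)$ is uniform among the $\binom m{N_t}L^{m-N_t}$ words with $N_t$ stars. It is therefore close to a given such word with probability $O_{L,T}(1/(mL^m))$.

Take a union bound over $t$ and over pairs of clients, and select labels greedily. This gives $\Omega_{L,T}(mL^m)\ge c_0k\log k$ labels such that any two level-$t$ words of different labels have squared distance at least $2\theta N_t$. Keep $n$ of them.

Fix $\zeta>s_1$, and append the vector $\sqrt\zeta\,e_i$ to all words of label $i$. Client $u$ starts with the uniform measure on its $n$ level-$0$ points. In round $t$, pooled points with the same label have squared distance $2s_t$. Points with different labels have squared distance at least $2\theta N_{t-1}+2\zeta>2s_t$.

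A cell of $b$ unit masses thus costs at least $(b-1)s_t$, with equality only if it meets a single label. Summing over the cells shows that the partition by labels is the only optimal one.

The final prompts have $N_T$ stars and the initial prompts have none, so $\mathcal E_T\ge\theta N_T$. The $L^m\le k$ unstarred words show that $\mathrm{Opt}_k\le\zeta$. Letting $\zeta\downarrow s_1$ proves the bound. ∎

### A.5 Proof of Theorem 3

Take the hypercube instance from Theorem 1. Let $\pi$ be its initial network average and $\Phi$ its final prompt set. The proof in A.2 bounds the ratio $\operatorname{cost}(\pi,\Phi)/\mathrm{OPT}_k(\pi)$ from below.

**The network.** Choose an integer $B\ge3T$ and put $w=1/(2B+3)$. For $0\le t\le T+1$, layer $t$ is the set $\{0,1\}^T\times[B]^t$. Join $(u,b,j)$ in layer $t$ to $(u,b)$ and $(u\oplus e_t,b)$ in layer $t-1$, using $e_1$ when $t=T+1$. Give these edges weight $w$. Add loops of weight $3w$ in layer $0$ and of weight $w$ elsewhere. Call this matrix $W_0$.

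All row sums of $W_0$ equal $1$, except in the last layer, where they equal $3w$. Add $1-3w$ times the averaging matrix of the last layer to obtain $W$. Then $W$ is symmetric and doubly stochastic.

A vertex has at most $2$ neighbors in the layer below it and $2B$ in the layer above. The Schur test gives $\|W_0\|_2\le w(3+4\sqrt B)$. Since $W-W_0$ is positive semidefinite of rank one, interlacing shows that all eigenvalues of $W$ except the largest lie in $[-\|W_0\|_2,\|W_0\|_2]$. For large $B$, the mixing factor is at most $\rho$.

**The prompts.** Choose a point $f$ far from all prompts of the hypercube instance. Client $u$ in layer $0$ holds its $n$ hypercube prompts and $f$, with equal masses. All other clients hold only $f$.

We claim that after round $t\le T$, the layers above $t$ still hold only $f$. We also claim that each client $(u,b)$ in layer $t$ holds $f$ and the round-$t$ hypercube prompts of $u$, each of the latter with mass $(2w)^t/(n+1)$.

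Indeed, by induction, its pool consists of $f$ and a scalar multiple of the hypercube pool. If $f$ is far enough away, every optimal partition isolates it. The other $n$ cells are then determined by Lemma 3.

**The error.** In layer $T$, the uncompressed state equals $(2w)^T\frac n{n+1}\pi$ plus mass at $f$. This layer has $2^TB^T$ clients. With $\omega=2^Tn/((n+1)M)$, we obtain

$$
\mathcal E_T\ge\omega(2wB)^T\operatorname{cost}(\pi,\Phi),\qquad \mathrm{Opt}_{k+1}\le\omega\,\mathrm{OPT}_k(\pi).
$$

Finally, $(2wB)^T\ge1-3T/(2B)\ge1/2$. ∎

### A.6 Proof of Theorem 4

**Step 1. The error of one round.** Given the past and the current partitions, the sampled measure has expectation $\tilde\mu_u^{(t)}$. Double stochasticity then gives $\mathbb E\bar\mu^{(t)}=\bar\mu^{(0)}$. Let $C^*$ attain $\mathrm{Opt}_n$. Since the cost is linear in the measure,

$$
\mathbb E\,\delta_t^2\le a\,\mathbb E\operatorname{cost}\big(\bar\mu^{(t-1)},C^*\big)=a\,\mathrm{Opt}_n .
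$$

**Step 2. Forward and backward martingales.** Follow one prompt as in A.1. Let $B_t$ be the barycenter of the cell of client $U_t$ that contains $Y_{t-1}$. The point $Y_t$ is now the atom drawn from this cell. Write

$$
Y_T-Y_0=\sum_{t=1}^T(Y_t-B_t)-\sum_{t=1}^T(Y_{t-1}-B_t). \tag{4}
$$

For the first sum, condition on all earlier rounds, on the partitions of round $t$, and on the path of the prompt up to $U_t$. Then $Y_t$ follows the normalized mass of its cell. So the terms $Y_t-B_t$ are martingale differences with second moments $\mathbb E\delta_t^2$.

For the second sum, condition on all random choices of the algorithm. Then $(S_t)$ is a Markov chain, and $S_t$ determines its cell. Given $S_t,\dots,S_T$, the point $Y_{t-1}$ follows the normalized mass of that cell. So the terms $Y_{t-1}-B_t$ are reverse martingale differences. Their unconditional second moments are also $\mathbb E\delta_t^2$.

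The triangle inequality in $L^2$, applied to (4), gives

$$
\mathbb E|Y_T-Y_0|^2\le4\sum_{t=1}^T\mathbb E\,\delta_t^2\le4aT\,\mathrm{Opt}_n .
$$

For every outcome of the algorithm, the pair $(Y_0,Y_T)$ given $U_T=u$ couples $\nu_u^{(T)}$ and $\mu_u^{(T)}$. This proves the bound on $\mathbb E\,\mathcal E_T$.

**Step 3. Consensus.** Put $\nu'_u=\sum_v(W^\tau)_{uv}\mu_v^{(t-\tau)}$. Applying Step 2 to rounds $t-\tau+1,\dots,t$ gives

$$
\mathbb E\,\frac1M\sum_uW_2^2\big(\mu_u^{(t)},\nu'_u\big)\le4a\tau\,\mathrm{Opt}_n .
$$

The total variation distance between $\nu'_u$ and $\bar\mu^{(t-\tau)}$ is at most

$$
\tfrac12\sum_v\big|(W^\tau)_{uv}-1/M\big|\le\tfrac12\sqrt M\rho^\tau .
$$

Every atom is an initial prompt and so has norm at most $D$. Hence $W_2^2(\nu'_u,\bar\mu^{(t-\tau)})\le2D^2\sqrt M\rho^\tau$. Take $\mu=\bar\mu^{(t-\tau)}$, and apply the triangle inequality together with $(x+y)^2\le2x^2+2y^2$. ∎
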